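# Assessing Whether Covariate Adjustment Can Change the Most Vulnerable Subgroup: Exact Criteria for Gaussian, Log-Concave and Polygenic Risk Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgroup most vulnerable to a drug is often defined by the largest treatment coefficient in a logistic regression with selected covariates. Odds ratios are not collapsible, so another selection may name another subgroup, even with no confounding and unlimited data. We determine when this can happen if the covariates are independent of treatment and subgroup, as is natural when all three are inherited. For risks at most one half, a subgroup ranks first under every Gaussian risk score if and only if it ranks first in the unadjusted logit and probit analyses. For log-concave scores, the deciding measures are the risk ratio and the survival ratio. Genotypes are discrete, yet the latter criterion remains exactly valid for them. The smallest number of independent alleles with log odds ratios bounded by $\rho$ that can defeat it is $\exp\{(2\pi^2+o(1))/\rho\}$ as $\rho\to0$. In particular, it holds for $10^8$ independent variants with arbitrary frequencies and per-allele odds ratios between $1/2$ and $2$. We also give a test that certifies the most vulnerable subgroup for all these adjustments at once, and a sharp sensitivity bound for unrestricted scores.

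## 1 Introduction

### 1.1 Motivation and objectives

Statins may raise the risk of type II diabetes (T2D) more in some patients than in others. To find these patients, Guo et al. (2022) use the allele rs12916-T as a surrogate for statin use and divide 17,023 biobank subjects into six subgroups by sex and genetic risk. They select covariates from a pool containing 329 other variants, and average the refitted logistic regressions over sample splits (R-Split). Females at high genetic risk have the largest treatment coefficient and are reported as most vulnerable.

That analysis targets a single vector of coefficients, which is appropriate when the selected models omit nothing of consequence. For a polygenic disease, every model omits real risk factors. Each adjustment set then has its own coefficients, even under randomization (Gail et al., 1984; Neuhaus et al., 1991). In general they also differ from the marginal log odds ratios, with which Supplementary Section E of Guo et al. (2022) equates them. Does the *identity* of the most vulnerable subgroup depend on the adjustment?

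To our knowledge, existing results do not settle this. The usual approximation for a Gaussian omitted factor rescales all coefficients by one constant (Zeger et al., 1988), and so cannot detect a change of rank. A common rescaling is exact for the bridge distributions of Wang and Louis (2003). Allison (1999) studies groups whose omitted factors have different variances, whereas here their distributions are identical. Phillippo et al. (2024) exhibit conflicts between marginal and conditional rankings of treatments, and Xu et al. (2026) compare subgroup odds ratios with the overall one.

We have three objectives: (i) to characterize the tables of subgroup risks whose winner no adjustment can change, (ii) to do so for discrete genotypes without a normal approximation, and (iii) to certify such a winner from data.

### 1.2 Overview of research methods and findings

For the first objective, we show that infinitely many adjusted analyses reduce to two unadjusted ones (Theorem 1). The closest earlier result is that of Shannin and Brumback (2021): if the risk ratio and survival ratio order two groups in the same way, then so do four other named measures. We prove that this agreement is necessary and sufficient for agreement under every log-concave adjustment. For Gaussian scores the exact condition is weaker. Its proof shows that the whole logistic-normal family is monotone in the kurtosis order of van Zwet (1964), who compared its two endpoints.

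For the second objective, we need the marginal risk curve and its complement to be log-concave, a property called bi-log-concavity by Dümbgen et al. (2017). The standard convolution theorems do not cover discrete scores. Keller and Klein (2019, Lemma 1.13) prove that the tail of a sum of independent bounded variables is log-concave up to a shift by the largest range. That shift is too costly here, since the treatment is itself a genetic variant. We show that in the logistic model no shift is needed until the number of summands is exponentially large, and we find the sharp exponent (Theorem 2).

For the third objective, we combine these results with Gaussian rank verification (Gutmann and Maymin, 1987; Sood, 2025). The resulting test needs no correction for the number of adjustment sets or subgroups (Theorem 3).

## 2 Study design and model setup

### 2.1 Study design

Let $y\in\{0,1\}$ be the outcome, $t\in\{0,1\}$ the treatment, $s\in\{1,\dots,K\}$ the subgroup and $w$ the covariates, measured or not. Each of the $2K$ cells has positive probability, and its risk is
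$$p_{jt}=\mathbb P(y=1\mid s=j,t)\in(0,1).$$

**Assumption 1.** The covariates $w$ are independent of $(t,s)$.

An ordinary trial randomizes only $t$. In the design of Guo et al. (2022), $s$ is also assigned at conception. Assumption 1 therefore holds in a randomly mating population for autosomal variants unlinked to those defining $t$ and $s$. For age and ancestry in a hospital cohort it is an idealization.

### 2.2 Model setup

Consider the working model
$$\operatorname{logit}\mathbb P(y=1\mid t,s,w)=\delta_s+\beta_st+U,\qquad U=w^\top\gamma. \tag{1}$$
We call $U$ the *risk score*. The vector $\gamma$ may come from any selection or penalization, and (1) may be misspecified. We require only that all $\delta_j$ and $\beta_j$ are retained and unpenalized. Under Assumption 1, their population likelihood equations are
$$F_U(\delta_j+\beta_jt)=p_{jt},\qquad F_U(x)=\mathbb E\operatorname{expit}(x+U). \tag{2}$$
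Here $F_U$ is the distribution function of $\varepsilon-U$, where $\varepsilon$ is an independent standard logistic variable. If (1) is correct, (2) also holds without Assumption 1 for risks standardized to a common covariate distribution.

A *scale* is a continuous, strictly increasing function $Q$ on $(0,1)$. Its contrasts are $\Delta_j(Q)=Q(p_{j1})-Q(p_{j0})$. By (2), the adjusted coefficients are
$$\beta_j(U)=\Delta_j(Q_U),\qquad Q_U=F_U^{-1}.$$
A subgroup that maximizes $\beta_j(U)$ for every selected model also maximizes any average over models, such as the one formed by R-Split.

We call a score log-concave if it is constant or has a log-concave density. If $w$ is jointly Gaussian or log-concave, so is every linear score. For genotypes we consider
$$U=U_0+U_1+\dots+U_m, \tag{3}$$
where the terms are independent, $U_0$ is log-concave, and each other $U_i$ lies in an interval of length $\rho_i\le\rho\le1$. An allele with log odds ratio $\gamma_i$ has $\rho_i=|\gamma_i|$, whatever its frequency. We call (3) *polygenic* if
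$$\sum_{i=1}^m\rho_i^2\le\frac{\rho^3}{3000}\sinh\frac{2\pi^2}{\rho}. \tag{4}$$

### 2.3 Challenges in ranking the subgroups

Adjustment preserves the sign of each $\beta_j$. It stretches different parts of the risk axis by different amounts, however, and so need not preserve their order.

**Example 1 (A change of winner without confounding).** Let $(p_{10},p_{11})=(0.10,0.15)$ and $(p_{20},p_{21})=(0.24,0.33)$. The unadjusted log odds ratios are $0.46$ and $0.44$, so subgroup 1 ranks first. If $U\sim N(0,\sigma^2)$, then $\beta_j(U)/\sigma\to\Delta_j(\Phi^{-1})$ as $\sigma\to\infty$. These limits are $0.245$ and $0.266$, so subgroup 2 ranks first after adjustment for a strong enough score.

No sampling error is involved, so a correction for the winner's curse cannot remove this reversal.

## 3 Methodology

The procedure uses only the cell sizes $n_{jt}$ and the observed risks $\hat p_{jt}$.

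**Step 1 (Two scales that represent all adjustments).** *Choose a class of scores and read its scales $L$ and $R$ from Table 1.*

| Class of scores | Risks | $L(p)$ | $R(p)$ | Effect measures |
|---|---|---|---|---|
| Gaussian, any variance $\ge0$ | all $\le1/2$ | $\operatorname{logit}p$ | $\Phi^{-1}(p)$ | odds ratio, probit difference |
| Symmetric log-concave | all $\le1/2$ | $\log p$ | $p$ | risk ratio, risk difference |
| Log-concave | any | $\log p$ | $-\log(1-p)$ | risk ratio, survival ratio |
| Polygenic | any | $\log p$ | $-\log(1-p)$ | risk ratio, survival ratio |

*Table 1: The deciding scales. The survival ratio is $(1-p_{j0})/(1-p_{j1})$.*

**Step 2 (Unadjusted comparisons).** *For $Q\in\{L,R\}$ and $j\ne k$, compute*
$$Z_{jk}(Q)=\frac{\hat\Delta_j(Q)-\hat\Delta_k(Q)}{\{\hat v_j(Q)+\hat v_k(Q)\}^{1/2}},\qquad 
\hat v_j(Q)=\sum_{t=0}^1\frac{Q'(\hat p_{jt})^2\,\hat p_{jt}(1-\hat p_{jt})}{n_{jt}}.$$

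**Step 3 (Certification).** *Certify subgroup $j$ if $Z_{jk}(Q)>\Phi^{-1}(1-\alpha/2)$ for every $k\ne j$ and both scales.*

## 4 Theoretical justification

Throughout this section, Assumption 1 and the restrictions on the risks in Table 1 are in force. Proofs are in the Appendix.

### 4.1 Continuous risk scores

**Theorem 1.** *Fix one of the first three classes in Table 1.*

*(a) Subgroup $j$ maximizes $\beta_k(U)$ over $k$ for every $U$ in the class if and only if it maximizes both $\Delta_k(L)$ and $\Delta_k(R)$. If it is the unique maximizer on both scales, it is the unique maximizer for every $U$.*

*(b) In the Gaussian class, the variances at which a given subgroup ranks first form an interval, possibly empty.*

Applying the theorem to pairs of subgroups gives the same criterion for the entire ranking. By part (b), a subgroup that loses first place as the Gaussian score grows stronger never regains it.

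### 4.2 Polygenic risk scores

**Theorem 2.** *Let $0<\rho\le1$.*

*(a) If the score (3) satisfies (4), then $F_U$ and $1-F_U$ are log-concave. Hence Theorem 1(a) holds for the polygenic class.*

*(b) Let $m>\pi^{-2}\cosh(2\pi^2/\rho)$ be odd. There are a sum $U$ of $m$ i.i.d. two-point variables of range $\rho$ and a table with two subgroups such that subgroup 1 has the strictly larger risk ratio and survival ratio, but $\beta_2(U)>\beta_1(U)$.*

The smallest number $m^*(\rho)$ of summands that can defeat the criterion therefore satisfies
$$\frac{\rho}{3000}\sinh\frac{2\pi^2}{\rho}<m^*(\rho)\le\frac1{\pi^2}\cosh\frac{2\pi^2}{\rho}+2,$$
and $\rho\log m^*(\rho)\to2\pi^2$ as $\rho\to0$. For per-allele odds ratios between $1/2$ and $2$, the lower bound exceeds $2.6\times10^8$ alleles, or $1.3\times10^8$ variants.

Part (a) is not a consequence of the central limit theorem. It covers a handful of rare variants, while the failure in (b) occurs for sums that are extremely close to normal in distribution. The lattice of possible scores leaves a ripple of order $e^{-2\pi^2/\rho}$ in $\log F_U$. The ripple matters once the overall curvature, which decays like $1/m$, no longer dominates it.

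The next consequence is useful when only adjusted coefficients have been published.

**Corollary 1.** *Let each of $U$ and $U'$ be log-concave or polygenic. Suppose subgroups $j$ and $k$ have positive effects and their four risks lie in $[a,b]$. Then*
$$\frac{\beta_j(U')}{\beta_k(U')}\ge\frac1\Gamma\,\frac{\beta_j(U)}{\beta_k(U)},\qquad\Gamma=\frac{b(1-a)}{a(1-b)}.$$

### 4.3 Validity of the certificate

Call the certification of $j$ *false* if $\beta_k(U)\ge\beta_j(U)$ for some $k\ne j$ and some $U$ in the chosen class.

**Theorem 3.** *Under i.i.d. sampling from a fixed distribution, the limit superior of the probability of a false certification is at most $\alpha$. A subgroup that is the unique maximizer on both scales is certified with probability tending to one.*

## 5 Case study

### 5.1 Case study results

We do not have the individual records, so this section is an illustration based on the rounded figures in Tables 1 and 4 of Guo et al. (2022). Three subgroups have positive estimates: high-risk females ($0.41$, prevalence $0.14$), mid-risk females ($0.10$, prevalence $0.12$) and mid-risk males ($0.02$, prevalence $0.21$). The other three cannot overtake them under any adjustment.

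About 84% of subjects are carriers. Treating the estimates as marginal log odds ratios gives the approximate risk pairs $(0.103,0.147)$, $(0.111,0.122)$ and $(0.207,0.211)$. Even the wider range $[0.09,0.26]$ gives $\Gamma<3.6$, whereas the leading coefficient is about four times the next. If the estimates were population values and Assumption 1 held, Corollary 1 would keep high-risk females first under every log-concave or polygenic adjustment.

Sampling error is the larger concern. Treating the two leading estimates as independent, their published intervals give a standardized difference of about $1.5$, short of the $1.96$ required in Step 3 at $\alpha=0.05$. This concerns the claim that high-risk females rank first, which is distinct from the claim that the largest effect is positive.

### 5.2 Sensitivity analysis

A single factor with a very large effect falls outside Table 1. In the spirit of the E-value (VanderWeele and Ding, 2017), we ask how large the conditional treatment effect must be before an unrestricted score can reverse a comparison. Write $I_j=[p_{j0},p_{j1}]$ and $o_{jt}=p_{jt}/(1-p_{jt})$.

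**Proposition 1.** *Let subgroups $j$ and $k$ have positive effects.*

*(a) We have $\beta_j(U)\ge\beta_k(U)$ for every score $U$ if and only if $I_k\subseteq I_j$.*

*(b) If $\beta_j(0)>\beta_k(0)$ and $I_k\not\subseteq I_j$, then*
$$\inf\{e^{\beta_j(U)}:\beta_k(U)\ge\beta_j(U)\}=
\begin{cases}\dfrac{o_{j1}-o_{k1}}{o_{j0}-o_{k0}},&p_{k0}<p_{j0},\\[2.5ex]
\dfrac{1/o_{j0}-1/o_{k0}}{1/o_{j1}-1/o_{k1}},&p_{k0}>p_{j0}.\end{cases}$$
*The infimum is approached by two-point scores.*

Nesting is the classical condition for an interaction to survive every monotone transformation (Loftus, 1978). Part (a) says that unrestricted adjustment can reverse as many comparisons as an arbitrary change of scale.

In the illustration, the interval for mid-risk females lies inside that for high-risk females, so no score reverses that comparison. Mid-risk males could catch up only if both conditional odds ratios were at least about $2.4$.

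## 6 Discussion

When treatment and subgroup are both independent of the covariates, two unadjusted analyses decide whether the most vulnerable subgroup depends on the adjustment. Independent variants of moderate effect obey the same criterion as log-concave covariates, in numbers far beyond those of the motivating study.

Several limitations remain. The bounds on $m^*(\rho)$ have the same exponent but differ by a factor of order $1/\rho$. The counterexample uses extremely small risks, so the threshold may be higher for risks bounded away from zero and one. In the polygenic class, necessity of the criterion comes from the term $U_0$, and a weaker condition may suffice without it. Linked variants are covered only when they form independent blocks of range at most $\rho$. Finally, Theorem 3 is a pointwise asymptotic statement.

# Appendix

## A Theoretical investigation for continuous scores

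### A.1 Preliminaries

Random variables added together in this section are independent, and $Z$ is standard normal. We use three published facts.

**(F1)** The convolution of two nonnegative log-concave functions is log-concave (Prékopa, 1973). In particular, a log-concave density has log-concave distribution and survival functions.

**(F2)** Logistic and normal densities, and their convolutions, are Pólya frequency functions. If $f$ is such a density and $h$ is bounded and piecewise continuous with finitely many sign changes, then $f*h$ has at most as many sign changes as $h$. If the numbers are equal, the signs occur in the same order (Karlin, 1968, Chapter 5, Theorem 3.1, and Chapter 7).

**(F3)** For $0<c<1$, we have $\varepsilon\overset d=c\varepsilon+B_c$, where $B_c$ has density proportional to $1/(\cosh x+\cos\pi c)$ (Wang and Louis, 2003).

Write $Q\preceq\tilde Q$ on an interval of risks if $\tilde Q$ is a convex function of $Q$ there.

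**Lemma 1.** *Suppose $L\preceq Q\preceq R$ on an interval containing all the risks. If $\Delta_j\ge\Delta_k$ on both $L$ and $R$, then the same holds on $Q$. This remains true with strict inequalities throughout.*

*Proof.* The sign of a contrast does not depend on the scale, so we may assume that both contrasts have the same nonzero sign. We are then comparing the lengths of the images of two intervals. If the intervals are nested, the comparison is the same on every scale. Otherwise one of them, $I'$, has both endpoints above the corresponding endpoints of the other, $I$. Chord slopes of a convex function are nondecreasing in both endpoints, so
$$\frac{|L(I')|}{|L(I)|}\le\frac{|Q(I')|}{|Q(I)|}\le\frac{|R(I')|}{|R(I)|}.$$
If the outer ratios lie on one side of $1$, so does the middle ratio. ∎

### A.2 Ordering of the logistic-normal scales

Let $F_\sigma$ and $Q_\sigma$ be the distribution and quantile functions of $\varepsilon+\sigma Z$.

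**Lemma 2.** *For $0\le\sigma<\tau$, we have $Q_\sigma\preceq Q_\tau\preceq\Phi^{-1}$ on $(0,1/2]$.*

*Proof.* The function $T=Q_\tau\circ F_\sigma$ is odd and strictly increasing. We show that it is concave on $[0,\infty)$, and hence convex on $(-\infty,0]$. This gives the first relation. Dividing $T$ by $\tau$ and letting $\tau\to\infty$ then gives $Q_\sigma\preceq\Phi^{-1}$ for every $\sigma$.

**Step 1. For no increasing line $\ell$ does $T-\ell$ have the signs $(-,+,-,+)$ at four increasing points.**

Write $\ell(x)=(x-d)/c$ with $c>0$. Then $T-\ell$ has the sign of
$$D(x)=\mathbb P(X_1\le x)-\mathbb P(X_2\le x),\qquad X_1=\varepsilon+\sigma Z,\quad X_2=c\varepsilon+c\tau Z+d.$$
If $c\ge1$, (F3) gives $X_2\overset d=X_1+V$ for some $V$. If $c<1$ and $c\tau\le\sigma$, it gives $X_1\overset d=X_2+V$. In either case $\pm D$ is the convolution of a Pólya frequency function with $\mathbf 1(x\ge0)-\mathbb P(V\le x)$. By (F2), $D$ changes sign at most once.

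In the remaining case, $c<1$ and $\nu^2=c^2\tau^2-\sigma^2>0$. Now $D=f*h$, where $f$ is the density of $c\varepsilon+\sigma Z$ and
$$h(x)=\mathbb P(B_c\le x)-\Phi\{(x-d)/\nu\}.$$
Let $g$ be the logarithm of the ratio of the density of $B_c$ to that of $N(d,\nu^2)$, and put $\kappa=\cos\pi c$. Then
$$g''(x)=\nu^{-2}-q(\cosh x),\qquad q(u)=\frac{1+\kappa u}{(u+\kappa)^2},\qquad q'(u)=\frac{\kappa^2-1-(1+\kappa u)}{(u+\kappa)^3}.$$
The set $\{u\ge1:q(u)>0\}$ is an interval on which $q$ strictly decreases. Thus $g''$ has at most two zeros. By Rolle's theorem $g$ has at most four, and so does $h'$. Since $h$ vanishes at $\pm\infty$, it has at most three real zeros.

Moreover, $h>0$ near $-\infty$, because $B_c$ has exponential tails. By (F2), $D$ has at most three sign changes, and if it has three its signs are $(+,-,+,-)$.

**Step 2. Concavity.**

Suppose $T$ is not concave on $[0,\infty)$. Lowering a suitable chord slightly gives an increasing line $\ell$ and points $0\le x_1<x_2<x_3$ at which $T-\ell$ has the signs $(+,-,+)$.

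If $\ell(0)\ge0$, then
$$(T-\ell)(-x_3)=-(T-\ell)(x_3)-2\ell(0)<0,$$
and the points $-x_3,x_1,x_2,x_3$ contradict Step 1.

If $\ell(0)<0$, put $\ell_0(x)=x\ell(x_2)/x_2$. This line is increasing, as $\ell(x_2)>T(x_2)>0$, and it lies below $\ell$ to the right of $x_2$. The odd function $T-\ell_0$ is therefore negative at $x_2$ and positive at $x_3$. The points $-x_3,-x_2,x_2,x_3$ contradict Step 1. ∎

### A.3 Proof of Theorem 1

*Sufficiency.* By Lemma 1 it suffices to show that $L\preceq Q_U\preceq R$. Adding a constant to $U$ does not change the contrasts, so Lemma 2 handles the Gaussian class.

If $U$ is log-concave, $F_U$ and $1-F_U$ are log-concave by (F1). These two properties are equivalent to
$$\log p\preceq Q_U\preceq-\log(1-p). \tag{5}$$
If $U$ is also symmetric, $F_U$ is convex below its median. This says that $Q_U\preceq p$ on $(0,1/2]$.

*Necessity.* Let $U=-aV$. As $a\to\infty$, $Q_U/a$ converges pointwise to the quantile function of $V$ whenever that function is continuous. A subgroup that ranks first for every $a$ therefore ranks first on this limiting scale.

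In the Gaussian class, $U=0$ gives $L$ and a normal $V$ gives $R$. In the symmetric class, Laplace and uniform $V$ give $\log(2p)$ and $2p-1$ on $(0,1/2]$. In the log-concave class, an exponential variable and its negative give $-\log(1-p)$ and $\log p$.

Part (b) follows by applying Lemma 1 to $Q_{\sigma_1}\preceq Q_\sigma\preceq Q_{\sigma_2}$ for $\sigma_1<\sigma<\sigma_2$. ∎

## B Theoretical investigation for polygenic scores

Throughout this section, $\Omega=2\pi/\rho\ge2\pi$, and $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of $\varepsilon$.

### B.1 A unimodality lemma

**Lemma 3.** *Suppose $0\le d_i\le\rho/2$ and $v=\sum_id_i^2\le\rho^3\sinh(2\pi^2/\rho)/12000$. Then the even density $f$ of $\varepsilon+\sum_i\xi_id_i$ is nonincreasing on $[0,\infty)$.*

*Proof.* We may discard the terms with $d_i=0$.

**Step 1. Reduction to a neighborhood of zero.**

Let $f_l$ be the density after $l$ terms have been added, so that $f_0$ is logistic. Then
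$$f_l'(x)=\tfrac12\{f_{l-1}'(x-d_l)+f_{l-1}'(x+d_l)\}.$$
If $f_{l-1}'\le0$ on $[0,\infty)$, then $f_l'\le0$ on $[d_l,\infty)$. Every subcollection of the $d_i$ satisfies the hypotheses. By induction, it suffices to prove $f'(x)\le0$ for $0<x\le\rho/2$.

For such $x$, Fourier inversion gives
$$-\frac{\pi f'(x)}x=\int_0^\infty W(\omega)\frac{\sin\omega x}{\omega x}\varphi(\omega)\,d\omega,\qquad W(\omega)=\frac{\pi\omega^3}{\sinh\pi\omega},\quad\varphi(\omega)=\prod_i\cos(d_i\omega).$$
Split the integral at $\Omega/2$ into $J_1+J_2$. We show that $J_1>|J_2|$.

**Step 2. Low frequencies.**

On $[0,\Omega/2]$, both $x\omega$ and $d_i\omega$ are at most $\pi/2$, so the integrand is nonnegative. It equals $\omega^2$ times the characteristic function of a symmetric variable with variance
$$\pi^2/3+x^2/3+v\le \bar v:=v+3.4.$$
That characteristic function is at least $1-\bar v\omega^2/2$, and $\sqrt{2/\bar v}<\Omega/2$. Hence
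$$J_1\ge\int_0^{\sqrt{2/\bar v}}\omega^2\left(1-\frac{\bar v\omega^2}2\right)d\omega=\frac2{15}\left(\frac2{\bar v}\right)^{3/2}\ge0.377\,\bar v^{-3/2}. \tag{6}$$

**Step 3. High frequencies.**

We have $(\log W)''=-3/\omega^2+\pi^2/\sinh^2\pi\omega<0$ on $(0,\infty)$, and
$$-\pi<(\log W)'=3/\omega-\pi\coth\pi\omega<-2\qquad(\omega\ge\pi). \tag{7}$$
Thus $|J_2|\le\int_\pi^\infty W\le W(\pi)/2<0.0051$. If $v\le12$, (6) gives $J_1>0.006$, and we are done.

Let $v>12$. Then (6) gives $J_1>0.25\,v^{-3/2}$. As in Haagerup (1981), apply the weighted arithmetic–geometric mean inequality to the product of cosines. Together with $|\cos u|\le\exp\{-\operatorname{dist}(u,\pi\mathbb Z)^2/2\}$, it gives, for $\omega\ge0$,
$$|\varphi(\omega)|\le\sum_i\frac{d_i^2}v|\cos d_i\omega|^{v/d_i^2}\le\sum_i\frac{d_i^2}v\sum_{k\ge0}e^{-v(\omega-k\pi/d_i)^2/2}.$$
The terms with $k=0$ contribute at most $0.0051e^{-v\pi^2/2}<0.001\,v^{-3/2}$ to $|J_2|$.

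For $k\ge1$, put $a=k\pi/d_i\ge k\Omega$. Log-concavity and (7) give $W(\omega)\le W(a)e^{-c(\omega-a)}$ for some $c\in(2,\pi)$. Therefore
$$\int_0^\infty W(\omega)e^{-v(\omega-a)^2/2}d\omega\le W(k\Omega)\sqrt{2\pi/v}\;e^{\pi^2/24}.$$
By (7), $\sum_{k\ge1}W(k\Omega)\le W(\Omega)/(1-e^{-4\pi})$. It follows that
$$|J_2|\le\{0.001+3.8\,vW(\Omega)\}\,v^{-3/2}.$$
Finally, $W(\Omega)=8\pi^4/\{\rho^3\sinh(2\pi^2/\rho)\}$, so $vW(\Omega)\le8\pi^4/12000<0.065$. Hence $|J_2|\le0.248\,v^{-3/2}<J_1$. ∎

### B.2 Proof of Theorem 2(a)

By (F1), we may take $U_0=0$. Like Keller and Klein (2019), we exchange summands between two independent copies of the score.

Let $U'=\sum_iU_i'$ be an independent copy of $U$. Fix $x$ and put $A=x+(U+U')/2$ and $D=(U-U')/2$. Then
$$F_U(x+h)F_U(x-h)=\mathbb E\{\operatorname{expit}(A+D+h)\operatorname{expit}(A-D-h)\}.$$
Let $f_0=\operatorname{expit}'$, and read $A/\sinh A$ as $1$ at $A=0$. Direct calculation gives
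$$\operatorname{expit}(A+u)\operatorname{expit}(A-u)=\frac{e^A}{2(\cosh A+\cosh u)}=\frac{Ae^A}{2\sinh A}\int_{-1}^1f_0(u+Az)\,dz.$$

Condition on the unordered pairs $\{U_i,U_i'\}$. This fixes $A$ and $d_i=|U_i-U_i'|/2\le\rho_i/2$, while $D$ is distributed as $\sum_i\xi_id_i$. Thus
$$F_U(x+h)F_U(x-h)=\mathbb E\left\{\frac{Ae^A}{2\sinh A}\int_{-1}^1f(h+Az)\,dz\right\},$$
where $f$ is the conditional density of $\varepsilon+D$.

By (4) and Lemma 3, $f$ is symmetric and unimodal, so the inner integral is largest at $h=0$. Its coefficient is positive. Hence $F_U(x+h)F_U(x-h)\le F_U(x)^2$, and the continuous function $F_U$ is log-concave. So is $1-F_U(x)=F_{-U}(-x)$.

This proves (5), and Lemma 1 gives sufficiency of the criterion. Necessity follows from Theorem 1, since the polygenic class contains the log-concave class. ∎

### B.3 Proof of Theorem 2(b)

**Step 1. Failure of log-concavity.**

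Let $U_i=\pm\rho/2$ with probabilities proportional to $e^{\mp\rho/4}$. Since $\operatorname{expit}(u)=\tfrac12e^{u/2}\operatorname{sech}(u/2)$, we have $F_U(x)=Ce^{x/2}H(x)$ with $C>0$ and
$$H(x)=\mathbb E\operatorname{sech}\Big(\frac x2+\frac\rho4\sum_{i=1}^m\xi_i\Big)=\int_{\mathbb R}\operatorname{sech}(\pi\omega)\cos(\omega x)\cos^m(\rho\omega/2)\,d\omega.$$
The function $H$ is even, so $(\log F_U)''(0)=H''(0)/H(0)$.

Put $g(\omega)=\omega^2\operatorname{sech}\pi\omega$, and let $X$ have density proportional to $\cos^m(\rho\omega/2)$ on $[-\Omega/2,\Omega/2]$. Because $m$ is odd, this power changes sign under translation by $\Omega$. Therefore $-H''(0)$ is a positive multiple of
$$\mathbb Eg(X)-2\,\mathbb E\sum_{k\ge1}(-1)^{k-1}g(k\Omega+X). \tag{8}$$

For $Y=\rho X/2$, integration by parts gives $m\,\mathbb E(Y\tan Y)=1$. Since $Y\tan Y\ge Y^2$, we obtain $\mathbb Eg(X)\le\mathbb EX^2\le4/(m\rho^2)$.

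On $[\pi,\infty)$ we have $(\log g)'\le-2$ and $(\log g)''\ge-1$. Thus $g$ is decreasing and convex there, and $g(\omega+\Omega)\le g(\omega)/2$. As $\Omega+X\ge\pi$, the alternating sum in (8) is at least $g(\Omega+X)/2$. By Jensen's inequality, its expectation is at least $g(\Omega)/2$. Hence (8) is at most
$$\frac4{m\rho^2}-g(\Omega)=\frac4{\rho^2}\left\{\frac1m-\frac{\pi^2}{\cosh(2\pi^2/\rho)}\right\}<0.$$
So $\log F_U$ is strictly convex near zero.

**Step 2. The table.**

For small $h>0$ and some $h'$ slightly larger than $h$, we have $F_U(h)/F_U(0)>F_U(0)/F_U(-h')$. Give subgroup 1 the risks $(F_U(0),F_U(h))$ and subgroup 2 the risks $(F_U(-h'),F_U(0))$.

Subgroup 1 has the larger risk ratio. It also has the higher risks, and $\log p\preceq-\log(1-p)$, so the chord inequality in Lemma 1 shows that it has the larger survival ratio. Nevertheless, $\beta_2(U)=h'>h=\beta_1(U)$. ∎

### B.4 Proof of Corollary 1

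By (5), $pQ_U'(p)$ is nondecreasing and $(1-p)Q_U'(p)$ is nonincreasing. For $p<q$ this gives
$$\frac pq\le\frac{Q_U'(q)}{Q_U'(p)}\le\frac{1-p}{1-q},$$
and the same holds for $U'$. Any two values of $Q_{U'}'/Q_U'$ on $[a,b]$ therefore differ by a factor of at most $\Gamma$. Both $\beta_j(U')/\beta_j(U)$ and $\beta_k(U')/\beta_k(U)$ are weighted averages of these values. ∎

## C Proof of Theorem 3

We use the following case of Sood (2025, Theorems 1 and 2). For two or more independent normal variables with equal means, the probability that one exceeds every other by more than $\Phi^{-1}(1-\alpha/2)$ standard deviations of the corresponding difference is at most $\alpha$.

Let $M_L$ and $M_R$ be the sets of population maximizers on the two scales. By consistency, a subgroup outside $M_L\cap M_R$ is certified with probability tending to zero. If both sets are singletons, Theorems 1 and 2 show that certifying a member of their intersection is not false.

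Otherwise one set, say $M_L$, has at least two members. Certifying one of them requires that it exceed all the others in $M_L$ by the stated margin on scale $L$. By the delta method, their estimated contrasts are asymptotically independent and normal with a common mean, and their variances are consistently estimated. The limiting probability of this event is at most $\alpha$.

If $j$ is the unique maximizer on both scales, every $Z_{jk}(Q)$ tends to infinity in probability. ∎

## D Proof of Proposition 1

If $I_k\subseteq I_j$, then $\beta_j(U)\ge\beta_k(U)$ because $Q_U$ is increasing. If $I_j\subsetneq I_k$, this inequality fails for every $U$. It remains to treat intervals that are not nested. Replacing $(y,t,U)$ by $(1-y,1-t,-U)$ preserves the coefficients and exchanges the two cases in (b). We may therefore assume that $o_{k0}<o_{j0}$ and $o_{k1}<o_{j1}$.

*Lower bound.* The odds corresponding to $F_U(\log x)$ are
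$$G(x)=1/M(x)-1,\qquad M(x)=\mathbb E(1+xe^U)^{-1}.$$
The Cauchy–Schwarz inequality gives $2(M')^2\le MM''$, so the increasing function $G$ is concave.

Put $x_l=G^{-1}(o_{l0})$ for $l=j,k$, and $\theta=e^{\beta_j(U)}>1$. If $\beta_k(U)\ge\beta_j(U)$, then
$$o_{j1}-o_{k1}\le G(\theta x_j)-G(\theta x_k)=\theta\int_{x_k}^{x_j}G'(\theta x)\,dx\le\theta\,(o_{j0}-o_{k0}).$$

*Sharpness.* Fix $0<c<o_{k0}$. Let $U=a$ with probability $c/(1+c)$, and $U=0$ otherwise. As $a\to\infty$, $G(x)\to c+(1+c)x$ for every $x>0$. Hence
$$e^{\beta_l(U)}\to\theta_l(c)=\frac{o_{l1}-c}{o_{l0}-c},\qquad l=j,k.$$
As $c\uparrow o_{k0}$, $\theta_k(c)$ diverges while $\theta_j(c)$ stays bounded. This completes the proof of (a).

After clearing denominators, $\theta_k(c)-\theta_j(c)$ has the sign of an affine function of $c$. In (b), this function is negative at zero, so it has a unique root $c^*\in(0,o_{k0})$. At that root both ratios equal $(o_{j1}-o_{k1})/(o_{j0}-o_{k0})$. Taking $c$ just above $c^*$ and then $a$ large gives $\beta_k(U)>\beta_j(U)$, with $e^{\beta_j(U)}$ arbitrarily close to this value. ∎
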